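# Unions of Regular ω-Languages with an Informative Right Congruence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some regular ω-languages can be accepted on the automaton of their own right congruence. Angluin and Fisman arranged these *informative* languages in five classes, and singled out five subclasses whose members are also *respective* of their right congruence. None of the ten classes is closed under union.

Which languages arise as such unions? We show that every regular ω-language is the union of two informative languages over the same alphabet, and that this splitting preserves Büchi and co-Büchi acceptance. For each of the five respective classes, in contrast, it is undecidable whether a language is a union of two members. Yet it is decidable whether a language is a union of finitely many respective languages, and we characterize these unions algebraically.

## 1 Introduction

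The minimal automaton of a regular language of finite words can be read off its right congruence. For ω-languages this fails, which complicates both minimization and learning. Angluin and Fisman [1] studied the classes IB, IC, IP, IM and IT of languages for which the right congruence does support a Büchi, co-Büchi, parity, Muller or transition-table acceptor. With learning in mind, they also introduced the subclasses RB, RC, RP, RM and RT. In these, the run on an accepted word $xu^\omega$ must eventually loop on $u$ itself, and not only on a power of $u$.

They showed that each of the ten classes fails to be closed under union. Specifications are often given as lists of alternatives, so it is natural to ask what such unions can express. Can every language be split into informative parts? Can the parts be made respective, and how many are needed? The table summarizes our answers.

| Class of the parts | Unions of $k$ parts, for fixed $k\ge2$ | Finite unions |
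|---|---|---|
| IB | all deterministic Büchi languages | the same |
| IC | all deterministic co-Büchi languages | the same |
| IP, IM, IT | all regular ω-languages | the same |
| RP, RM, RT | membership is undecidable | one proper class, with decidable membership |
| RB, RC | membership is undecidable | left open |

The contrast has a simple source. A respective language that contains $xa^\omega$ must ignore the length of a long block of $a$'s after $x$. Each part of a union therefore loses information wherever it accepts. Two parts can be forced to hold incomparable information, and this gives undecidability. With enough parts the losses can be spread out, and the unavoidable ones can be computed.

Section 2 gives definitions and discusses earlier work. Section 3 treats the informative classes. Sections 4 and 5 treat finite and bounded unions of respective languages, and Section 6 concludes.

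## 2 Preliminaries

**Automata and acceptors.** Automata are deterministic and complete, and all their states are reachable. We write $qu$ for the state reached from $q$ on $u$, and $\mathcal A(u)$ for the state reached from the initial state.

A parity acceptor (DPA) colors its states with natural numbers. It accepts if the least color seen infinitely often is odd. A Büchi acceptor (DBA) is a DPA with colors in $\{1,2\}$, and a co-Büchi acceptor (DCA) is one with colors in $\{0,1\}$. We call these the three *types*. Muller and transition-table acceptors list the allowed sets of states, respectively transitions, that are seen infinitely often.

The corresponding classes of languages are DB, DC, DP, DM and DT. The last three consist of all regular ω-languages. The first two are exchanged by complementation. All five are closed under union and intersection.

A *cycle* is a nonempty closed path, not necessarily simple. It is accepting if its least color is odd. A *component* is a class of mutually reachable states. It is *mixed* if it contains both an accepting and a rejecting cycle.

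**Informative and respective languages.** Let $x\sim_L y$ if $x\alpha\in L\Leftrightarrow y\alpha\in L$ for all $\alpha\in\Sigma^\omega$. The classes of $\sim_L$ are the states of the *rightcon automaton* $\mathcal R_L$. For X among B, C, P, M, T, a regular language $L$ is in IX if an acceptance condition of kind X on $\mathcal R_L$ defines $L$. We have $\mathrm{IB}\cup\mathrm{IC}\subseteq\mathrm{IP}\subseteq\mathrm{IM}\subseteq\mathrm{IT}$ [1].

An automaton $\mathcal A$ *settles* on $(x,u)\in\Sigma^*\times\Sigma^+$ if the sequence $\mathcal A(xu^n)$ is eventually constant. It is then constant for $n\ge|\mathcal A|$. A regular language $L$ is *respective* if $\mathcal R_L$ settles on $(x,u)$ whenever $xu^\omega\in L$. The class RX consists of the respective members of IX.

We call an acceptor respective if it settles on $(x,u)$ whenever it accepts $xu^\omega$. Its language is then respective.

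**Semigroups.** A morphism $\varphi$ from $\Sigma^+$ onto a finite semigroup $S$ *recognizes* $L$ if membership of $u_0u_1\cdots$ in $L$ depends only on the *values* $\varphi(u_0),\varphi(u_1),\ldots$. This gives a meaning to "$se^\omega\in L$" for $s,e\in S$. Such a morphism can be computed from an acceptor [10].

We write $s\le_{\mathscr L}t$, $s\le_{\mathscr R}t$ and $s\le_{\mathscr J}t$ if $s$ belongs to $S^1t$, $tS^1$ and $S^1tS^1$, respectively. The associated equivalences are $\mathscr L$, $\mathscr R$ and $\mathscr J$. The relation $\mathscr L$ is a right congruence. We use the following standard facts about finite semigroups [12, Appendix A and Chapter 4].

- **(G1)** If $s\le_{\mathscr L}t$ and $t\le_{\mathscr J}s$, then $s\mathrel{\mathscr L}t$. The same holds for $\mathscr R$.
- **(G2)** If $e$ is idempotent, the elements that are both $\mathscr L$- and $\mathscr R$-equivalent to $e$ form a group $H_e$. It is the group of units of the monoid $eSe$. Under a surjective morphism, every subgroup is the image of a subgroup.
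- **(G3)** Let $J$ be the $\mathscr J$-class of an idempotent $e$. We can fix $a_\rho\mathrel{\mathscr L}e$ in each $\mathscr R$-class $\rho\subseteq J$, and $b_\lambda\mathrel{\mathscr R}e$ in each $\mathscr L$-class $\lambda\subseteq J$. Every element of $\rho\cap\lambda$ is then $a_\rho hb_\lambda$ for a unique $h\in H_e$.
- **(G4)** If $e,f$ are idempotent and $e\mathrel{\mathscr R}b\mathrel{\mathscr L}f$, there is $\bar b$ with $b\bar b=e$ and $\bar bb=f$.

For finite words, a language is star-free iff it is first-order definable iff its minimal automaton settles on every pair [7].

**Earlier work.** Work following [1] has concentrated on learning. Angluin, Fisman and Shoval [2] identify informative languages in the limit with polynomial time and data. Bohn and Löding [6] show that active learning is no easier for these languages than in general, by making states distinguishable over a larger alphabet. Theirs is the closest precedent for Section 3, where the alphabet is fixed and both parts must lie inside the given language. We know of no earlier description of the unions of any of the ten classes.

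Henckell, Rhodes and Steinberg [9, Theorem 5.2] describe, by $\mathscr L$-chains of idempotents, the stabilizers that lift to every finite cover of a monoid. The lifting in Proposition 6 extends theirs. Our closure under weak inverses recalls the type II theorem [3], and the descent through Green's classes in Proposition 7 is familiar from factorization forests [14].

Barceló, Figueira and Morvan [4] prove that regular $k$-colorability of automatic graphs is undecidable. Proposition 9 adapts their use of reversible machines, with Bennett's history track [5]. Incomparable information is a known source of undecidability in distributed synthesis [11]. In Section 5 no observation structure is given in advance, so the language itself has to enforce one.

## 3 Unions of informative languages

The language $(a+b)^*a^\omega$ has a trivial right congruence. If we split it by the parity of the number of $b$'s, both halves are in IC. Is such a splitting always possible? We begin with a sufficient condition for being informative. Its proof works component by component, as in [13].

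**Proposition 1.** *Let $\mathcal B$ be a DPA for $L$. Suppose that states which lie in the same mixed component and accept the same language have the same color. Then $L\in\mathrm{IP}$. If $\mathcal B$ is a DBA or a DCA, then $L\in\mathrm{IB}$ or $L\in\mathrm{IC}$, respectively.*

**Proof.** Consider the natural map from $\mathcal B$ onto $\mathcal R_L$, and a component $C$ of $\mathcal R_L$. Among the components of $\mathcal B$ mapped into $C$, choose one, $S$, from which no other is reachable. A path that starts in $S$ and whose image stays in $C$ must stay in $S$. In particular $S$ maps onto $C$.

If $S$ is mixed, give each state of $C$ the common color of its preimages in $S$. Otherwise give all of $C$ one color allowed by the type, odd iff $S$ has an accepting cycle. A run of $\mathcal R_L$ eventually stays in some $C$. Its tail lifts to a path in $S$, which is accepting iff the word is in $L$. So the new coloring is correct. ∎

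Next we set aside a region in which accepted words can be rejected without affecting other words. A *zone* of a DPA is a set of states $Z$, together with an even color $\zeta$ allowed by the type, such that:

- **(Z1)** $Z$ meets exactly the mixed components, and each state of $Z$ lies on a cycle inside $Z$.
- **(Z2)** Every run that eventually stays in $Z$ is accepting.
- **(Z3)** If a run is infinitely often outside $Z$, then recoloring any of its visits to $Z$ by $\zeta$ does not change its acceptance.

**Proposition 2.** *Every DPA has an equivalent acceptor of the same type and of polynomial size that has a zone and settles wherever the original does.*

**Proof.** For a DCA, let $\zeta=0$, and let $Z$ consist of the states on accepting cycles in mixed components. (Z1) and (Z2) are clear. An accepting run that visits $Z$ infinitely often eventually stays there, which gives (Z3).

For a DBA or DPA with $n$ states, choose a simple accepting cycle in each mixed component. Add a counter, capped at $n$, for the number of consecutive transitions just taken along a chosen cycle. Let $Z$ consist of the states with counter $n$. Let $\zeta$ be the least even number that is at least every color.

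(Z2) is clear. Each color seen during a stay in $Z$ is also seen outside $Z$ in the $n$ steps before that stay, which gives (Z3).

For (Z1), consider a cycle of the new acceptor above a mixed component $S$. Either it lies in $Z$, or it takes a transition of $S$ that resets the counter. In both cases it is reachable from every state above $S$. So all these cycles lie in one component, which is mixed and meets $Z$. Components above non-mixed components are not mixed.

The counter depends only on the last $n$ transitions, so settling is preserved. ∎

**Proposition 3.** *Let $\mathcal A$ be a DBA, DCA or DPA for $L$. There are acceptors $\mathcal B_0,\mathcal B_1$ of the same type and of polynomial size whose languages satisfy $L=L_0\cup L_1$ and lie in IB, IC or IP, respectively. If $\mathcal A$ is respective, so are $\mathcal B_0$ and $\mathcal B_1$.*

**Proof.** We may assume that $\mathcal A$ has a zone $(Z,\zeta)$. Let $n=|\mathcal A|$. We shall use long test words to assign each word whose run ends in $Z$ to exactly one part.

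*Test words.* Call a word *flat* if it has a period at most $n$. By the theorem of Fine and Wilf [8], a word of length at least $r+r'$ with periods $r,r'$ has period $\gcd(r,r')$. So if a factor of length at least $2n$ of a flat word has period $r\le n$, then the whole word has period $r$. Consequently, two flat factors that overlap in at least $2n$ positions form one flat factor.

Let $S$ be a mixed component. It is not a single simple cycle, so some state $b\in S$ has two letters that keep it in $S$. Let $c$ label a shortest cycle from $b$ that begins with one of them, and let $d$ be the other letter. Then $c^{2n}d$ is not flat.

By (Z2) there is a state $o\in S\setminus Z$. Choose the following words of length less than $n$:

- $y_p$ from $p$ to $b$, for each $p\in S$;
- $y$ from $bd$ to $b$;
- $y'$ from $bd$ to $o$;
- $y''$ from $o$ into $Z$.

Let $z$ label a simple cycle inside $Z$ from $oy''$. For $j\ge7n$ put

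$$g_p=y_p\,c^{2n}d\,y,\qquad w(p,j)=g_p\,c^j\,d\,y',\qquad \tau=y''z^\omega .$$

The *core* of $w(p,j)$ is the maximal flat factor containing the displayed $c^j$. It ends just before the following $d$. It misses the first letter, since $g_p$ is not flat. So it remains a maximal flat factor in any word in which $w(p,j)$ occurs. Its length is $j|c|$ plus a constant depending on $p$.

Go through all ordered pairs $p\ne p'$ that lie in a common mixed component. For each, take the first $n+1$ values $j\ge7n$ whose cores are longer than all cores chosen so far. Two of the resulting words $w(p,j)$, say $w_0$ and $w_1$, satisfy $p'w_0=p'w_1$. Declare the path from $p$ labeled $w_r$ to be a *test* with *outcome* $r$.

Tests have polynomial length, and different tests have cores of different lengths. Two tests cannot end at the same position, since their cores would overlap in at least $2n$ positions and hence coincide.

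*The acceptors.* The automaton $\mathcal B$ runs $\mathcal A$ and keeps a bit, initially 0. Whenever the run completes a test, the bit is set to its outcome. For this it suffices to store the longest suffix of the run that is a prefix of a test, so $\mathcal B$ has polynomial size.

The acceptor $\mathcal B_i$ uses the color $\zeta$ when $\mathcal A$ is in $Z$ and the bit differs from $i$. Otherwise it uses the color of $\mathcal A$.

Tests end outside $Z$. So a word whose run eventually stays in $Z$ is accepted by $\mathcal A$ and by exactly one $\mathcal B_i$, namely the one named by the final bit. By (Z3), the three acceptors agree on all other words. Thus $L=L_0\cup L_1$.

*Distinguishing states.* Let $p=\mathcal A(x)$ and $p'=\mathcal A(x')$ be different states of a mixed component. Let $w_0,w_1$ be the words chosen for $(p,p')$. We claim that for any $v\in\Sigma^*$, an occurrence of a test word in $vw_r\tau$ either is the displayed $w_r$ or ends within the prefix $vg_pc^{3n}$.

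Let $I$ be the core of the occurrence. If $I$ overlaps the displayed $c^j$ in at least $2n$ positions, then $I$ is the core of $w_r$, and the occurrence is the displayed one. By maximality, $I$ cannot overlap $z^\omega$ in $2n$ positions. In the remaining case both overlaps are shorter than $2n$. Since $|I|\ge7n$ and $|dy'y''|<2n$, the interval $I$ starts before $c^j$. It therefore ends before the $2n$-th letter of $c^j$, and the occurrence ends at most $n$ letters later. This proves the claim.

On $xw_r\tau$ the run ends in $Z$ with final bit $r$. Hence $L_i$ contains exactly one of $xw_0\tau$ and $xw_1\tau$.

On $x'w_r\tau$ the displayed $w_r$ is read from $p'$, so it is not a test. By the claim, the bit is never set after the prefix $x'g_pc^{3n}$, which does not depend on $r$. Also $p'w_0=p'w_1$. Hence $L_i$ contains both or neither of $x'w_0\tau$ and $x'w_1\tau$. It follows that $x\not\sim_{L_i}x'$.

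If $x$ and $x'$ reach the same state of $Z$ with different bits, then repeating a cycle inside $Z$ distinguishes them. So equivalent states of $\mathcal B_i$ above the same mixed component of $\mathcal A$ have the same color. Above the other components the colors are unchanged, and no mixed component arises. Proposition 1 now applies.

*Settling.* If $\mathcal A$ settles on $(x,u)$, its run on $xu^\omega$ has eventual period $|u|$. The same then holds for the stored suffix and for the outcome of the latest test. So $\mathcal B$ settles on $(x,u)$. Since $L_i\subseteq L$, the last assertion follows. ∎

Complementation preserves the right congruence, exchanges IB with IC, and preserves IP. We therefore obtain intersections as well.

**Corollary 4.** *Let X be one of B, C, P, M, T. A language is in DX iff it is a union of two languages in IX, iff it is an intersection of two languages in IX.*

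## 4 Finite unions of respective languages

Can the parts always be made respective, if we allow more of them? Suppose that $L=(aa+b)^\omega$ is a union of respective languages $K_1,\ldots,K_k$. Choose an even $N$ such that all $N$-th powers act idempotently on their rightcon automata, and let $y=(ba^N)^N$.

Some $K_i$ contains $ya^\omega$. For its right congruence, $y\sim ya^N$, and settling gives $y\sim ya$. Hence $yay\sim yy\sim y$, so $yaya^\omega\in K_i$. But this word has a block of $a$'s of odd length. Thus even a safety language can fail to be such a union.

The following definition captures all obstructions of this kind.

**Definition 5.** Let $M$ be a finite monoid with group of units $H$. A *chain* is a union $C$ of $\mathscr L$-classes whose elements are pairwise comparable under $\le_{\mathscr L}$. Let $T(C)$ be the least submonoid $T\supseteq H$ such that

$$s\in C,\quad t\in T,\quad sts=s\quad\Longrightarrow\quad s\in T .$$

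Let $\varphi:\Sigma^+\to S$ recognize $L$. We say that $(L,\varphi)$ satisfies the *chain condition* if

$$me^\omega\in L\quad\Longrightarrow\quad mte^\omega\in L$$

for every idempotent $e\in S$, every chain $C$ of $eSe$, every $t\in T(C)$, and every $m\in Se$ with $m\le_{\mathscr L}c$ for all $c\in C$.

**Proposition 6.** *If $L$ is a finite union of respective languages, then $(L,\varphi)$ satisfies the chain condition.*

**Proof.** Fix $e,C,m$ as above with $me^\omega\in L$.

We first order the generators of $T(C)$. Put $T_0=H_e$. At step $j$, the candidates are the $s\in C\setminus T_{j-1}$ with $sts=s$ for some $t\in T_{j-1}$. Choose a $\le_{\mathscr L}$-greatest candidate $s_j$, with witness $t_j$, and let $T_j$ be generated by $T_{j-1}$ and $s_j$. The process stops with $T_n=T(C)$.

We have $s_{j+1}\le_{\mathscr L}s_j$. Otherwise $s_j<_{\mathscr L}s_{j+1}$, and (G1) gives $s_{j+1}\not\le_{\mathscr J}s_j$. Then $s_j$ cannot occur in a product expressing $t_{j+1}$. So $t_{j+1}\in T_{j-1}$, and $s_{j+1}$ was a greater candidate at step $j$.

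Let $L=K_1\cup\dots\cup K_k$ with each $K_i$ respective. Take $\psi:\Sigma^+\to S'$ recognizing every $K_i$, with $\varphi=\eta\circ\psi$ for a morphism $\eta$. Choose $\pi\ge2$ such that all $\pi$-th powers in $S'$ are idempotent. Let $H'$ be a subgroup of $S'$ with $\eta(H')=H_e$, and let $f_0$ be its identity.

We construct preimages $s'_j$ of the $s_j$, and idempotents $f_j$, by induction. Choose a preimage $t'_j$ of $t_j$ in the semigroup generated by $H',s'_1,\ldots,s'_{j-1}$. Choose a preimage $y_j\in S'f_{j-1}$ of $s_j$, which is possible because $s_j\eta(f_{j-1})=s_j$. Put

$$s'_j=y_j(t'_jy_j)^{\pi-1},\qquad f_j=t'_js'_j=(t'_jy_j)^\pi .$$

Then $\eta(s'_j)=s_j$ and $f_jf_{j-1}=f_j$. Moreover $\eta(f_j)=t_js_j$ is a right identity for all elements $\le_{\mathscr L}s_j$. So the induction continues, and at its end $m$ has a preimage $m'\in S'f_n$. It satisfies $m'f_j=m'$ for $0\le j\le n$.

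Some $K_i$ contains $m'f_0^\omega$. The semigroup $S'$ acts on $\mathcal R_{K_i}$. Let $q$ be the state reached by $m'$, so that every $f_j$ fixes $q$.

For $h\in H'$ we have $m'h^\omega\in K_i$, since $h^\pi=f_0$. Hence $qh^r=qh^{r+1}$ for large $r$. Taking $r$ divisible by $\pi$ gives $q=qh$. Inductively $qt'_j=q$, and therefore

$$qs'_j=qt'_js'_j=qf_j=q .$$

So every $t\in T(C)$ has a preimage $t'$ that fixes $q$. Then $m't'f_0^\omega\in K_i$, and $mte^\omega\in L$. ∎

For the converse we first solve a problem about finite words. Regard a finite monoid $M$ as an alphabet, and write $\operatorname{val}(w)$ for the product of $w\in M^*$. Call a regular language $K\subseteq M^*$ *blind* if

$$wz\in K\iff whz\in K\qquad\text{for all }w\in K,\ h\in H,\ z\in M^* .$$

In other words, the letters of $H$ fix the accepting states of the minimal automaton of $K$.

**Proposition 7.** *Let $C$ be a chain of $M$, and let $W$ be the set of words all of whose suffixes have their value in $C$. There is a finite family of blind languages such that each $w\in W$ lies in a member $K$ with $\operatorname{val}(K)\subseteq\operatorname{val}(w)\,T(C)$.*

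**Proof.** Write $T=T(C)$. Given a blind language $K$, the *marks* of a word are its prefixes in $K$. Its *gaps* are the factors between consecutive marks, and we identify a gap with its value. A gap is *good* if it is in $T$, and *bad* otherwise. Inserting $h\in H$ after a mark inserts the good gap $h$ and changes no other gap.

We shall *thin* $K$ by finite-state rules that read from left to right and decide at each mark whether to keep it. The kept marks define a regular sublanguage of $K$. It is blind provided that inserting $h\in H$ after a kept mark produces a kept mark and changes no later decision.

Call a two-sided ideal $I$ of $M$, possibly empty, *attained* if there is a finite family of blind languages such that each $w\in W$ lies in a member for which all bad gaps of $w$ are in $I$. The family $\{M^*\}$ shows that $M$ is attained. Suppose that $I\ne\emptyset$ is attained. We attain a smaller ideal by thinning every member three times.

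*First thinning.* Keep the first mark. Keep a later mark iff the factor since the last kept mark has its value in $T\cup C$. This preserves blindness. If $w\in W\cap K$, the mark at the end of $w$ is kept.

A new bad gap contains an old one, so the bad gaps of $w$ now lie in $I\cap C$. If this set is empty, then $\emptyset$ is attained. Otherwise let $\Lambda$ be its greatest $\mathscr L$-class, and let $I'\subsetneq I$ be the ideal of elements strictly $\mathscr J$-below $\Lambda$. By (G1), every element $\le_{\mathscr L}\Lambda$ lies in $\Lambda\cup I'$. In particular the bad gaps of $w$ do.

Call $s\in\Lambda$ *attachable* if $s'ts\in\Lambda$ for some $t\in T$ and $s'\in\Lambda$. Since $\mathscr L$ is a right congruence, the choice of $s'$ is immaterial.

*Second thinning.* We arrange that every bad gap of $w$ is in $I'$ or is a non-attachable element of $\Lambda$. If no element is attachable, there is nothing to do.

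Otherwise take $s,t$ as in the definition. From $sts\le_{\mathscr L}ts\le_{\mathscr L}s$ we get $ts\in\Lambda$. Also $\Lambda ts\subseteq\Lambda$. Hence $\Lambda$ contains the idempotent power $f$ of $ts$. As $f\cdot1\cdot f=f$, we have $f\in T$. Let

$$G=H_f=\{g\in\Lambda: fg=g\},\qquad G_0=G\cap T .$$

Then $G_0$ is a subgroup of $G$.

For each attachable $s$, fix $t_s\in T$ such that $\gamma(s)=ft_ss$ lies in $G$, and put $s^\circ=s\gamma(s)^{-1}$. Then $s=s^\circ\gamma(s)$, so $s^\circ\in\Lambda$ by (G1). Moreover $s^\circ(ft_s)s^\circ=s^\circ$, and therefore $s^\circ\in T$. For all other $s\in M$ put $\gamma(s)=f$.

For $t\in T$ define

$$\gamma(t,s)=\begin{cases}fts&\text{if }s\in\Lambda\text{ and }fts\in\Lambda,\\ \gamma(s)&\text{otherwise.}\end{cases}$$

In the first case $fts=(fts^\circ)\gamma(s)$, and $fts^\circ\in G\cap T$. Thus in both cases

$$G_0\,\gamma(t,s)=G_0\,\gamma(s).\tag{1}$$

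The rule stores a right coset of $G_0$ in $G$. At the end of a bad gap $s$ it multiplies the coset by $\gamma(t,s)$. Here $t$ is the product of the good gaps since the previous bad gap, or since the first mark if there is none. A mark is kept iff the coset is then $G_0$.

By (1), good gaps read while the coset is $G_0$ have no effect on later decisions. So blindness is preserved. We use one rule for each initial coset. Every word permutes the cosets, so one of these rules keeps the mark at the end of $w$.

A new bad gap of $w$ has the form $v=s_1t_1s_2\cdots t_{r-1}s_r$, where the $s_i$ are old bad gaps and $t_i\in T$. It starts and ends at the coset $G_0$, so by (1),

$$g=\gamma(s_1)\,\gamma(t_1,s_2)\cdots\gamma(t_{r-1},s_r)\in G_0 .$$

Suppose that $v\notin I'$. Then $v$, all $s_i$ and all $s_it_is_{i+1}$ lie in $\Lambda$. Since $s_if=s_i$, we get

$$v=s_1\,\gamma(t_1,s_2)\cdots\gamma(t_{r-1},s_r).$$

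If $v$ were attachable, its prefix $s_1$ would be attachable too. Then $v=s_1^\circ g\in T$, although $v$ is bad. So $v$ is not attachable, as required.

*Third thinning.* Count the bad gaps modulo 2, and keep the marks at which the count is 0. This preserves blindness, and one of the two initial counts keeps the mark at the end of $w$.

A new bad gap has the form $s'ts$, with $s,s'$ old bad gaps and $t\in T$. Either one of $s,s'$ is in $I'$, or both are in $\Lambda$ and $s$ is not attachable. In both cases $s'ts\in I'$. Hence $I'$ is attained.

By descent, $\emptyset$ is attained. For each member $K$ of the resulting family and each $m\in M$, let $K_m$ consist of the words of $K$ that have a mark of value $m$ and only good gaps after the first such mark. Then $K_m$ is blind and $\operatorname{val}(K_m)\subseteq mT$. Each $w\in W$ lies in $K_{\operatorname{val}(w)}$ for some $K$. ∎

We can now characterize the finite unions.

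**Proposition 8.** *Let $\varphi$ recognize $L$. The following are equivalent.*

1. *$L$ is a finite union of respective languages.*
2. *$(L,\varphi)$ satisfies the chain condition.*
3. *$L$ is a finite union of languages in RP.*

*Hence RP, RM and RT have the same finite unions, and it is decidable whether a regular ω-language is one of them.*

**Proof.** Clearly (3) implies (1), and (1) implies (2) by Proposition 6. The chain condition is a finite check on $S$. Assume that it holds. By Proposition 3, it suffices to write $L$ as a finite union of languages of respective DPAs.

*From ω-words to finite words.* Fix an idempotent $e$ with $\mathscr J$-class $J$, and fix elements $a_\rho,b_\lambda$ as in (G3). Cut $\alpha\in\Sigma^\omega$ into *pieces* from left to right. Each piece is the shortest nonempty prefix of the remainder whose value is not $\ge_{\mathscr J}e$. If there is no such prefix, the whole remainder is the last piece.

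Let $\Omega_e$ consist of the words that have finitely many pieces and in which factors of value $\le_{\mathscr J}e$ start at infinitely many positions. By Ramsey's theorem, every $\alpha$ has a factorization $xu_1u_2\cdots$ in which all $u_i$ have the same idempotent value $e$. For this $e$ we have $\alpha\in\Omega_e$.

Call a piece *active* if it has a prefix with value in $J$. By (G1), the values of all such prefixes lie in one $\mathscr R$-class. Let $P_0,\ldots,P_n$ be the active pieces of $\alpha\in\Omega_e$, so that $P_n$ is the infinite piece. Let $a_i$ be the element $a_\rho$ for the $\mathscr R$-class $\rho$ associated with $P_i$.

For $i<n$, let $P'_i$ be $P_i$ without its last letter. Its value lies in $J$, and we write it as $a_ih_ib_i$ according to (G3). Factor $\alpha$ as $V_0P'_0V_1P'_1\cdots V_nP_n$, and let $v_i\in S^1$ be the value of $V_i$. Define

$$m(\alpha)=v_0a_0\in Se,\qquad w(\alpha)=(h_0)(b_0v_1a_1)(h_1)\cdots(h_{n-1})(b_{n-1}v_na_n).$$

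Here $w(\alpha)$ is a word of length $2n$ over the alphabet $M=eSe$. We claim that

$$\alpha\in L\iff m(\alpha)\operatorname{val}(w(\alpha))\,e^\omega\in L.\tag{2}$$

By Ramsey's theorem, $P_n=yu_1u_2\cdots$, where all $u_i$ have the same idempotent value $f$ and $\varphi(y)=\varphi(y)f$. Since $\alpha\in\Omega_e$, both $f$ and $\varphi(y)$ lie in $J$. So $\varphi(y)=a_nb$ with $e\mathrel{\mathscr R}b\mathrel{\mathscr L}f$. By (G4),

$$a_nbf^\omega=a_nb(\bar bb)^\omega=a_n(b\bar b)^\omega=a_ne^\omega ,$$

which proves (2).

*The cover.* For $m_0\in Se$ and a blind $K\subseteq M^*$, put

$$U(e,m_0,K)=\{\alpha\in\Omega_e:\ m(\alpha)=m_0,\ w(\alpha)\in K\}.$$

Let $\alpha\in L\cap\Omega_e$. The $\mathscr L$-classes in $M$ of the values of the suffixes of $w(\alpha)$ form a chain $C$. The element $m=m(\alpha)\operatorname{val}(w(\alpha))$ is $\le_{\mathscr L}$ every element of $C$.

Take the language $K\ni w(\alpha)$ given by Proposition 7. By (2) and the chain condition,

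$$\alpha\in U(e,m(\alpha),K)\subseteq L .$$

Only finitely many sets $U(e,m_0,K)$ arise in this way. It remains to give each a respective DPA.

*The acceptor.* Its first part stores the value of the current piece and the unfinished product $b_{i-1}v_i$, or $v_0$ at the start. It checks that $m(\alpha)=m_0$, entering a rejecting sink otherwise. It feeds the letters of $w(\alpha)$ to the minimal automaton of $K$ as soon as they are known.

When the value of $P_i$ enters $J$, the element $a_i$ is known, and so are the first $2i$ letters of $w(\alpha)$. If the automaton of $K$ is then in an accepting state, the first part becomes *quiet* until the piece ends. While quiet, it stores only that state and the $\mathscr L$-class of the value of the piece. This suffices to detect the end of the piece and to determine $b_i$. The forgotten letter $h_i$ is not needed, because $K$ is blind.

The second part stores those values of nonempty suffixes of the input that are not $\le_{\mathscr J}e$. It raises a flag when the latest letter extends one of these suffixes, or the empty suffix, to a word of value $\le_{\mathscr J}e$. Each starting position raises the flag at most once. So there are infinitely many flags iff such factors start at infinitely many positions.

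Give color 0 to the states that are not quiet, color 1 to the quiet states with a flag, and color 2 to the rest. This DPA accepts $U(e,m_0,K)$.

Suppose that it accepts $xu^\omega$, and let $\varphi(u^\pi)$ be idempotent. Then $\varphi(u^\pi)\in J$. For large $r$, the first part is in its final quiet phase after $xu^r$. The current piece ends with $u^\pi$, so by (G1) the stored $\mathscr L$-class is that of $\varphi(u^\pi)$. All long factors of $u^\omega$ contain $u^\pi$, so the second part depends only on a bounded number of the latest letters. Hence the DPA settles on $(x,u)$. ∎

## 5 Unions of two respective languages

Proposition 8 may use many parts. Can we decide whether two suffice? We show that we cannot, starting from a separation problem.

Let $\mathit{Init},\mathit{Bad}\subseteq D^*$ be disjoint. Let $E$ be a reflexive relation on $D^*$ that relates only words of equal length. We regard $E$ as a language over $D\times D$. A *separator* is a set $A\subseteq D^*$ such that

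$$\mathit{Init}\subseteq A,\qquad A\cap\mathit{Bad}=\emptyset,\qquad (x,y)\in E\ \Rightarrow\ (x\in A\Leftrightarrow y\in A).$$

**Proposition 9.** *From a Turing machine one can compute star-free $\mathit{Init}$, $\mathit{Bad}$ and $E$ with the following properties. If the machine halts on the empty input, there is a star-free separator. Otherwise there is no regular separator.*

**Proof.** We may assume that the machine is deterministic, stays on a one-way infinite tape, and does not move its head in the first step.

Words over $D$ have three tracks. The first holds the tape, the head and the state. The second holds instructions and blanks. The third is over $\{0,1,2\}$. Besides equality, $E$ contains two kinds of pairs.

- A *step* applies to a word with exactly one head, whose second track is a list of instructions followed by at least one blank, and whose third track is all 0. It executes the next instruction, provided that one exists and the head stays within the word. It writes that instruction over the first blank of the second track.
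- A *shift* applies to any word whose second track has no blank and whose third track is $1^i0^{l+2}2^j$. It changes the third track to $1^{i+1}0^l2^{j+1}$.

Let $\mathit{Init}=\iota\,\square^*$. Here $\square$ is blank on the first two tracks and 0 on the third, and $\iota$ additionally carries the head in its initial state. Let $\mathit{Bad}$ consist of the words whose third track is in $1^+0^*$. All these conditions are first-order.

Steps and shifts are injective partial functions, and no step leads to a word of $\mathit{Init}$. So the connected component of $\iota\,\square^{n-1}$ under $E$ consists of the computation, up to halting or up to $n$ steps. If $n$ steps are made, it also contains the variants of the last word with third track $1^i0^{n-2i}2^i$. It never meets $\mathit{Bad}$.

If the machine halts, the union of these components has the form $F_1\cup F_2\square^*$ with $F_1,F_2$ finite. This is a star-free separator.

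Otherwise, for each $N\ge1$, every separator contains a word with a full second track and third track $1^N2^N$. If the separator is regular and $N$ is large, pumping gives such a word with third track $1^{N+r}2^N$ for some $r>0$. Undoing $N$ shifts leads into $\mathit{Bad}$, a contradiction. ∎

Identify $D$ with the set of *digits* $\{0,\ldots,\ell-1\}$, where $\ell\ge3$. Let $\Delta=\{\mathsf S,\mathsf X,\mathsf Y,\mathsf Z,\mathsf F\}$. A *query* is a word in $(\Delta D)^*\Delta$. A regular set $K$ of queries is *oblivious* if, for every $p\in K$ and every $z$, membership of $p\,i\,z$ in $K$ does not depend on the digit $i$.

For $c\in D$ and $x,y\in D^n$ with $n\ge0$, write

$$\langle c,x,y\rangle=\mathsf S\,c\ \mathsf X\,x_1\,\mathsf Y\,y_1\cdots\mathsf X\,x_n\,\mathsf Y\,y_n .$$

Let $W$ consist of the following queries, where $i$ ranges over $D$:

- **(a)** $\mathsf S$;
- **(b)** $\langle0,x,y\rangle\mathsf X$ and $\langle1,x,y\rangle\mathsf X\,i\,\mathsf Y$;
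- **(c)** $\langle c,x,y\rangle\mathsf Z$, except when $x=y\in\mathit{Bad}$, and except when $x=y\in\mathit{Init}$ and $c\ge2$;
- **(d)** $\langle c,x,y\rangle\mathsf Z\,i\,\mathsf F$, except when $(x,y)\in E$ and $i\ne0$.

Query (a) forces one of two parts to ignore $c$. The queries (b) then force the other part to ignore $x$ when $c=0$, and $y$ when $c=1$.

**Proposition 10.** *If $W$ is a union of two oblivious sets, there is a regular separator. If there is a star-free separator, $W$ is a union of two star-free oblivious sets. In every case $W$ is a union of three star-free oblivious sets.*

**Proof.** Let $W=K_1\cup K_2$ with both sets oblivious and $\mathsf S\in K_1$. Membership in $K_1$ does not depend on $c$. Changing $c$ to 2 takes a query (b) out of $W$, so all queries (b) lie in $K_2$. Hence membership of $\langle0,x,y\rangle\mathsf Z$ in $K_2$ depends only on $y$, and that of $\langle1,x,y\rangle\mathsf Z$ only on $x$. Define the regular sets

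$$A_c=\{x:\langle c,x,x\rangle\mathsf Z\in K_2\}\qquad(c=0,1).$$

Both avoid $\mathit{Bad}$.

Let $(x,y)\in E$. Some part contains $\langle c,x,y\rangle\mathsf Z0\mathsf F$, and no part contains $\langle c,x,y\rangle\mathsf Z1\mathsf F$. So $\langle c,x,y\rangle\mathsf Z$ cannot lie in both parts. For $c\in\{0,1\}$ it therefore lies in exactly one, unless $x=y\in\mathit{Bad}$. Outside that exception,

$$x\in A_1\iff\langle1,x,y\rangle\mathsf Z\notin K_1\iff\langle0,x,y\rangle\mathsf Z\notin K_1\iff y\in A_0 .$$

In the exceptional case both ends are false. Reflexivity of $E$ now gives $A_0=A_1$.

If $x\in\mathit{Init}$, then $\langle2,x,x\rangle\mathsf Z\notin W$. So the query $\langle1,x,x\rangle\mathsf Z\in W$ is not in $K_1$, and $x\in A_1$. Thus $A_1$ is a separator.

Conversely, let $A$ be a star-free separator. Let $K_1$ consist of:

- the query (a);
- the queries (c) of $W$ with $(x,y)\notin E$ or $x\notin A$;
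- the queries (d) of $W$ with $(x,y)\notin E$ or $x\in A$.

Put $v=y$ if $c=0$, and $v=x$ otherwise. Let $K_2$ consist of:

- the queries (b);
- the queries (c) of $W$ with $v\in A$;
- the queries (d) with $i=0$ and $v\notin A$.

Both sets are first-order definable. They cover $W$, because $v\in A\Leftrightarrow x\in A$ when $(x,y)\in E$.

Since $\mathit{Init}\subseteq A$, the exception in (c) that mentions $c$ does not affect $K_1$. So membership in $K_1$ does not depend on $c$. If $\langle c,x,y\rangle\mathsf Z\in K_1$, then $K_1$ contains all its extensions by $i\,\mathsf F$ when $(x,y)\notin E$, and none otherwise. Hence $K_1$ is oblivious.

Since $A$ avoids $\mathit{Bad}$, membership in $K_2$ ignores the digits of $x$ when $c=0$, and those of $y$ when $c=1$. A query (c) in $K_2$ has no proper extension in $K_2$. Hence $K_2$ is oblivious.

For the last assertion, take (a) together with (d) as one set, and (b) and (c) as the other two. ∎

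It remains to pass from queries to ω-words.

**Proposition 11.** *Fix $k\ge2$, and let X be one of B, C, P, M, T. It is undecidable whether a regular ω-language over a seven-letter alphabet is a union of $k$ languages in RX. This holds even for inputs that are known to be unions of $k+1$ such languages.*

**Proof.** Let

$$W_k=\{(\mathsf F0)^j\mathsf F:\ 0\le j<k-2\}\ \cup\ (\mathsf F0)^{k-2}\,W .$$

No query of $W_k$ begins with $(\mathsf F0)^j\mathsf F1$. So an oblivious subset of $W_k$ that contains $(\mathsf F0)^j\mathsf F$ contains no proper extension of it. The $k-2$ new queries thus use up $k-2$ parts, and singletons suffice for them. Hence Proposition 10 holds for $W_k$, with $k$ and $k+1$ in place of two and three.

Let $\Sigma=\Delta\cup\{a,\#\}$. We say that the word

$$\#\sigma_1a^{j_1}\,\#\sigma_2a^{j_2}\cdots\#\sigma_na^\omega$$

*encodes* the query $\sigma_1i_1\sigma_2i_2\cdots\sigma_n$, where $i_r=j_r\bmod\ell$. For a set $K$ of queries, let $K^C$ be the set of all encodings of its members, and let

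$$K^B=K^C\cup(\#\Delta a^*)^\omega .$$

Both operations preserve nonempty unions. Our instance is $L=W_k^B$ if X is B, and $L=W_k^C$ otherwise.

*From respective languages to oblivious sets.* Suppose that $L=L_1\cup\dots\cup L_k$ with each $L_r$ respective. Let $N$ be a multiple of $\ell$ that exceeds the sizes of their rightcon automata. Let $K_r$ consist of the queries whose encoding with blocks $a^{N+i}$ for the digits $i$ lies in $L_r$. These sets are regular, and their union is $W_k$.

Let $p\in K_r$ have this encoding $xa^\omega$, with $x$ ending in a letter of $\Delta$. Since $L_r$ is respective, all words $xa^{N+i}$ are $\sim_{L_r}$-equivalent. So $K_r$ is oblivious. By Propositions 9 and 10, the machine halts.

*From oblivious sets to respective languages.* Let $K$ be star-free and oblivious. We show that $K^C\in\mathrm{RC}$ and $K^B\in\mathrm{RB}$.

In the rightcon automaton of $K^C$, color the class of $x$ with 1 if $xa^\omega\in K^C$, and with 0 otherwise. A word of color 1 lies in $(\#\Delta a^*)^+$, so it does not end in $\#$. Hence almost all prefixes of $\alpha$ have color 1 iff $\alpha\in K^C$. So $K^C\in\mathrm{IC}$.

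In the rightcon automaton of $K^B$, color the class of $x$ with 1 if $xa^\omega\in K^B$ or $x\,\mathsf S(\#\mathsf S)^\omega\in K^B$, and with 2 otherwise. The second alternative says that $x\in(\#\Delta a^*)^*\#$. Hence infinitely many prefixes of $\alpha$ have color 1 iff $\alpha\in K^B$. So $K^B\in\mathrm{IB}$.

Now let $xu^\omega$ belong to either language. If $u$ contains no $\#$, then $u\in a^+$ and $xu^\omega$ encodes a query of $K$. By obliviousness, all words $xu^n$ are equivalent.

Otherwise write $u=u_1u_2$, with $u_2$ beginning in $\#$. Then

$$xu^{n+1}=(xu_1)(u_2u_1)^nu_2 .$$

The words $xu_1$ and $u_2u_1$ lie in $(\#\Delta a^*)^*$, so they represent words $\bar x,\bar u\in(\Delta D)^*$. The class of $(xu_1)(u_2u_1)^n\#$ is determined by the state that the minimal automaton of $K$ reaches on $\bar x\bar u^n$. This state is eventually constant, because $K$ is star-free. Hence the class of $xu^{n+1}$ is eventually constant too. Both languages are therefore respective.

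Recall that $\mathrm{RC}\subseteq\mathrm{RP}\subseteq\mathrm{RM}\subseteq\mathrm{RT}$. It follows that $L$ is always a union of $k+1$ languages in RX, and that it is a union of $k$ of them iff the machine halts. ∎

## 6 Discussion

The failure of closure under union found in [1] is as large as possible for the informative classes: a single union restores the full power of the acceptance condition. Being respective is a restriction that survives finite unions. For RP, RM and RT we can decide whether a language has a finite decomposition, but we cannot compute the least number of parts.

Allowing complements does not remove the restriction either. Suppose that

$$L=\{xba^\omega:\ x\in\{a,b\}^*\text{ has an even number of }a\text{'s}\}$$

is a Boolean combination of respective languages $K_i$. Take $y$ as at the start of Section 4, and let $x_j=y(ay)^j$. The argument given there shows that $x_ja^\omega\in K_i$ implies $x_{j+1}a^\omega\in K_i$. So membership of $x_ja^\omega$ in each $K_i$ is eventually constant. But membership in $L$ alternates with $j$.

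We have not determined whether this Boolean closure is decidable. Finite unions of RB and of RC also remain open. The chain condition is necessary for them, but the acceptors built in Proposition 8 use three colors.

## References

1. D. Angluin and D. Fisman. Regular ω-languages with an informative right congruence. GandALF 2018. arXiv:1809.03108.
2. D. Angluin, D. Fisman and Y. Shoval. Polynomial identification of ω-automata. TACAS 2020.
3. C. J. Ash. Inevitable graphs: a proof of the type II conjecture and some related decision procedures. *Internat. J. Algebra Comput.* 1, 1991.
4. P. Barceló, D. Figueira and R. Morvan. Separating automatic relations. MFCS 2023. arXiv:2305.08727.
5. C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Develop.* 17, 1973.
6. L. Bohn and C. Löding. Constructing deterministic ω-automata from examples by an extension of the RPNI algorithm. MFCS 2021. arXiv:2108.03735.
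7. V. Diekert and P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*, 2008.
8. N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16, 1965.
9. K. Henckell, J. Rhodes and B. Steinberg. A profinite approach to stable pairs. *Internat. J. Algebra Comput.* 20, 2010.
10. D. Perrin and J.-É. Pin. *Infinite Words*. Elsevier, 2004.
11. A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.
12. J. Rhodes and B. Steinberg. *The q-theory of Finite Semigroups*. Springer, 2009.
13. S. Schewe. Minimisation of deterministic parity and Büchi automata and relative minimisation of deterministic finite automata. arXiv:1007.1333, 2010.
14. I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.* 72, 1990.
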